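# Limited-Memory Line Search Algorithms That Do Not Repeat Evaluations Obey the 1/k² Bound in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exact line search speeds up the monotone and overrelaxed fast iterative shrinkage-thresholding algorithms in tomographic experiments. This paper asks whether searches can also improve the order $1/k^2$. We consider deterministic algorithms that linearly combine at most $m$ stored images, with arbitrary adaptive coefficients, and access the penalty through exact proximal steps, gradients, values and subspace searches. Until such an algorithm takes a proximal step or a gradient almost at a point that it has already evaluated, its error after $k$ steps can be held at order $1/k^2$. The number of unknowns required is only $m$ times a polylogarithm, whereas the classical bound requires more unknowns than steps. The penalty is built for the algorithm, and is either smooth or an ℓ₁-norm with an offset. For the Radon transform, the bound holds up to a factor of $m$ times a polylogarithm, although conjugate gradients attain $1/k^3$ without the penalty. The restriction on repeated points is removed for exact-search descent methods with an angle condition on smooth functions, and for most small random rescalings of the proximal and gradient inputs.**

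***Index Terms*— Tomographic image reconstruction, iterative shrinkage-thresholding, line search, limited memory, lower bounds.**

## I. Introduction

Regularized image reconstruction is usually posed as the minimization of

$$\Psi(f)=\psi(f)+\rho(f),\qquad \psi(f)=\tfrac12\|g-Hf\|^2, \tag{1}$$

where $f$ is the image, $g$ is the data, $H$ is the system model and $\rho$ is a convex penalty. We speak of an ℓ₂-ℓ₁ problem when

$$\rho(f)=\lambda\|Lf-c\|_1. \tag{2}$$

The usual analysis prior has $c=0$. An offset $c$ amounts to one extra pixel of known value.

The fast iterative shrinkage-thresholding algorithm (FISTA) [1] has error $O(1/k^2)$ after $k$ iterations, as do its monotone version (MFISTA) [2] and its overrelaxed version (OMFISTA) [3]. Zibetti, Helou and Pipa [4] equipped the last two with the exact line search of [5], [6]. They observed faster convergence in computed tomography, proved a bound of the same order, and left the best choice of parameters open.

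There is reason to hope for a better order. When $\rho=0$, exact searches and a few stored images give the conjugate gradient (CG) method. It terminates finitely in finite dimension, and it benefits from the decaying singular values of the Radon transform. The question is whether some combination of searches and parameter rules keeps these properties when a nonquadratic penalty is present.

The known lower bounds do not answer it. The classical $1/k^2$ bound [7], [8] needs a dimension larger than $k$. The bounds of Arjevani and Shamir [9] hold for any number of iterations, but only for oblivious coefficients, which excludes line search. Kuruzov, Dorofeev and Gasnikov [10] show that certain prescribed memories make exact subspace methods slow. Bounds in terms of bits of memory [11]–[13] allow more general queries than we do, but concern Lipschitz functions or feasibility problems.

Here we prove a lower bound that allows exact searches and arbitrary deterministic rules for the coefficients. Its main restrictions are that new images come from linear combinations of $m$ stored ones, and that proximal steps and gradients are not taken at previously evaluated points. Under these restrictions, the $1/k^2$ bound holds in dimension $O(m\log^2k\,\log(mk))$, for polynomially many searches and an inverse polynomial tolerance in the definition of a repeated point. For fixed $m$, the classical bound therefore persists for a number of iterations exponential in the cube root of the dimension. All arithmetic is exact.

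The proof borrows an idea from Greenbaum [14], who showed that CG in finite precision behaves like exact CG on a larger matrix with clustered eigenvalues. We go in the opposite direction: a small nonlinear problem is made to imitate a large quadratic one. We also need a polynomial inequality on a few tiny intervals. Musco, Musco and Sidford [15] proved a degree bound of this type, with exponent at least $1/5$ in the condition number, and expected the exponent to be $1/2$. Lemma 1 is a version with the sharp order, at the cost of one more logarithm in the number of intervals.

Section II recalls the algorithms of [4], and Section III defines the class that we study. The lower bounds are stated in Section IV and applied to tomography in Section V. The proofs are in the Appendix.

## II. Shrinkage-Thresholding Algorithms With Line Search

Write $\operatorname{prox}_{\beta\rho}(w)=\arg\min_z\{\beta\rho(z)+\frac12\|z-w\|^2\}$. Starting from $f_0=y_1=0$, OMFISTA with line search (OMFISTA-LS) [4] computes

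$$z_j=\operatorname{prox}_{\beta_j\rho}\big(y_j+\beta_jH^T(g-Hy_j)\big), \tag{3}$$

$$f_j=f_{j-1}+\mu_j(z_j-f_{j-1}), \tag{4}$$

where $\mu_j$ minimizes $\Psi$ along the line. We have absorbed the Lipschitz constant into $\beta_j>0$. The next point $y_{j+1}$ is an affine combination of $f_{j-1}$, $y_j$ and $z_j$, whose coefficients depend on $\mu_j$ and on the relaxation and momentum parameters. MFISTA with line search is a special case.

Whatever the parameters, an iteration takes place in the span of five images:

$$H^Tg,\quad f_{j-1},\quad y_j,\quad H^THy_j,\quad z_j. \tag{5}$$

The penalty enters only through the proximal step and the search. We treat both as exact, and use no other property of the algorithm.

## III. Limited-Memory Algorithms

Let $H$ be a bounded operator on a real Hilbert space, with adjoint $H^T$. An *$m$-memory algorithm* holds a linear subspace $S$ that contains $H^Tg$ and never has dimension above $m$. Initially $S$ is the span of $H^Tg$. The algorithm proceeds by the operations of Table I, in which $w\in S$, $\beta>0$, and $\mathcal A\subset S$ is an affine subspace, possibly a single point.

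**TABLE I. Operations of an $m$-Memory Algorithm**

| Operation | Result | Image added to $S$ |
|---|---|---|
| Discard | $S$ is replaced by a subspace of $S$ | none |
| Product | $H^THw$ | $H^THw$ |
| Search | a minimizer $f$ of $\Psi$ on $\mathcal A$ | none |
| Search with gradient | a minimizer $f$ of $\Psi$ on $\mathcal A$, and $s\in\partial\rho(f)$ | $s$ |
| Proximal step | $f=\operatorname{prox}_{\beta\rho}(w)$ | $f$ |

The last three operations are *evaluations*, and $f$ is the *evaluated point*. Each also reports $\Psi(f)-\Psi(0)$. The last two are *active*. Taking a single point for $\mathcal A$ gives an ordinary function value or gradient. If a search has several minimizers, any one may be returned. We regard the output of the algorithm as an evaluated point.

Each operation is chosen by an arbitrary deterministic rule, which may depend on $H$, $g$ and everything observed so far. Scalar computation and scalar storage are unlimited. By (5), OMFISTA-LS with any such parameter rule is a 5-memory algorithm that makes one active evaluation per iteration.

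For $0<\sigma<1$, an active evaluation at $f$ is a *$\sigma$-repetition* if

$$\|f-f'\|<\sigma\|f\|\quad\text{for some previously evaluated point } f'. \tag{6}$$

Repetitions allow an algorithm to recompute an image that it has discarded, and so to imitate a larger memory. Searches without gradient may visit any point any number of times.

## IV. Lower Bounds

For an integer $k\ge2$, put

$$\kappa=\frac1{1200(2k+3)},\qquad \nu=\frac{\kappa^2}{512}\ \ge\ \frac{10^{-10}}{k^2}. \tag{7}$$

The letter $C$ denotes absolute constants. We have not tried to optimize any constant.

### A. Algorithms Without Repetitions

We follow an algorithm while it has made at most $T$ evaluations, of which at most $k$ are active. The number of products is not restricted.

**Theorem 1.** *Let $m\ge2$, $T\ge k\ge2$, $0<\sigma<1$ and $\lambda>0$. There is an integer*

$$d\le C\,m\,\ln^2k\,\ln(mT/\sigma) \tag{8}$$

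*with the following property. Suppose that $H^TH$ has eigenvalues $a>0$ and $a_0\le\nu a$, each of multiplicity at least $d$. Then, for every $m$-memory algorithm, there are data $g$ and a penalty of the form (2) such that $\Psi$ has a minimizer with $\|f^*\|\le4$, and*

$$\Psi(f)-\Psi(f^*)\ge a\nu \tag{9}$$

*for every point $f$ evaluated before the first $\sigma$-repetition. If there is no repetition, (9) holds for all evaluated points.*

*The penalty depends only on the projection of $f$ onto a subspace $Y$ of dimension $2d$. It can instead be chosen infinitely differentiable, with Hessian on $Y$ between $\frac12a\nu I$ and $2aI$.*

In particular, one can take $H=[\,I\ \ 0\,]$ with $d$ measurements and $2d$ unknowns. Every iterative algorithm revisits its points once it has converged, but Theorem 1 says more than that. The repetition must occur *before* the algorithm gets below the error $a\nu$.

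### B. Descent Methods With Exact Searches

For the following methods on smooth functions $F$, no assumption on repetitions is needed. Fix $0<\gamma\le1$. An *exact-search descent method* starts at $x_0=0$, with $S_0$ the span of $\nabla F(0)$. At step $i$, it holds a subspace $S_i$ of dimension at most $m$ that contains $x_i$ and $\nabla F(x_i)$. It chooses an affine subspace $\mathcal A_i\subset S_i$ containing a line $x_i+\mathbb R p_i$, with $p_i\neq0$ and

$$|\langle p_i,\nabla F(x_i)\rangle|\ge\gamma\|p_i\|\,\|\nabla F(x_i)\|. \tag{10}$$

It then takes $x_{i+1}=\arg\min_{\mathcal A_i}F$ and chooses $S_{i+1}\subset S_i+\mathbb R\nabla F(x_{i+1})$. The choices are arbitrary deterministic functions of the past.

The class includes sequential subspace optimization [16]. It also includes nonlinear CG with any formula for the coefficient, and limited-memory BFGS with a scalar initial matrix, provided that they use exact line search and fall back on the gradient when (10) fails.

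**Theorem 2.** *For every exact-search descent method and every $k\ge2$, there is a strongly convex, infinitely differentiable function $F$ on $\mathbb R^N$, with*

$$N\le C\,m\,\ln^2k\,\ln(mk/\gamma),$$

*whose gradient is 3-Lipschitz, whose minimizer satisfies $\|x^*\|\le4$, and for which*

$$F(x_k)-F(x^*)\ge\frac{10^{-10}}{(k+1)^2}.$$

The order is sharp, since the subspace method of Nemirovski, as described in [16], belongs to the class with $m=3$ and has error $O(1/k^2)$. On the same function, the center-of-gravity method [7] reaches this accuracy with $O(N\ln k)$ gradients. Thus, for fixed $m$ and $\gamma$, no exact-search descent method has an iteration bound that is polynomial in the dimension and in the number of correct digits.

### C. Dithered Algorithms

Repetitions can also be prevented by a small scalar perturbation. Put

$$M=\lceil T^2/\sigma\rceil,\qquad \Theta=\{1+j\sigma/M:\ 0\le j<M\}.$$

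Consider an algorithm whose active evaluations are proximal steps and gradients at single points. In its *dithered* version, the input $w$ of the $i$-th active evaluation is replaced by $\theta_iw$. The factor $\theta_i\in\Theta$ is revealed once the algorithm has chosen the evaluation. Everything else remains exact.

**Theorem 3.** *Let $H$ be as in Theorem 1, with a larger constant in (8), and fix a dithered $m$-memory algorithm. For all but a fraction $\sigma$ of the sequences in $\Theta^k$, there are data and a penalty (2), depending on the sequence, such that $\|f^*\|\le4$ and (9) holds at every evaluated point.*

Dithering costs nothing when $\rho$ is a quadratic form, since the algorithm can divide the resulting image by $\theta_i$. The obstruction in Theorem 3 therefore comes from the nonlinearity of the penalty.

## V. Consequences for Tomographic Reconstruction

### A. The Radon Transform

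Let $H$ be the Radon transform on square-integrable functions on the unit disk, with the standard weight $(1-t^2)^{-1/2}$ on the data, scaled so that $\|H\|=1$. The eigenvalues of $H^TH$ are $1/n$, with multiplicity $n$, for $n=1,2,\dots$ [17, Sec. IV.3]. Theorem 1 applies with $a=1/d$ and any sufficiently small eigenvalue as $a_0$.

**Corollary 1.** *For the Radon transform and every $m$-memory algorithm, there is an ℓ₂-ℓ₁ problem (1), (2) on which every point evaluated before the first $\sigma$-repetition satisfies*

$$\Psi(f)-\Psi(f^*)\ \ge\ \frac{\|f^*\|^2}{C\,m\,k^2\,\ln^2k\,\ln(mT/\sigma)}. \tag{11}$$

*In the dithered setting of Theorem 3, for all but a fraction $\sigma$ of the sequences, there is a problem on which (11) holds at all evaluated points.*

FISTA has error at most $2\|f^*\|^2/(k+1)^2$ [1]. For OMFISTA-LS we have $m=5$ and $T=2k$. Hence no deterministic rule for its parameters can improve on the worst-case bound of FISTA by more than a factor $O(\ln^2k\,\ln(k/\sigma))$, unless some $z_j$ falls within relative distance $\sigma$ of an earlier $z_i$ or $f_i$. The same holds if the line search is replaced by a search over any bounded number of stored directions.

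The situation is different without the penalty. Put $j=\lfloor k/2\rfloor$, and multiply $\prod_{n\le j}(1-nt)$ by the Chebyshev residual polynomial of degree $k-j$ for $[0,1/(j+1)]$. This gives a polynomial $p$ of degree $k$ with $p(0)=1$ and $t\,p(t)^2\le2/(k+1)^3$ on the spectrum. So CG has error at most $\|f^*\|^2/(k+1)^3$. Corollary 1 shows that this extra power of $k$ does not survive the penalty in the class considered.

### B. Scope of the Results

The bounds are asymptotic, and they do not contradict the practical gains reported in [4]. The matrix $L$ and the offset $c$ are built for the algorithm, so nothing is claimed for total variation or for a particular wavelet basis. The results do not cover algorithms that work with the rows of $L$ directly, or that introduce images from outside the span, such as random probes. We also do not know whether the bound holds for undithered algorithms that use repetitions, such as Newton-CG with very small finite differences.

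## VI. Conclusions

This paper studied how much exact searches and adaptive parameters can accelerate algorithms that combine a few stored images. For deterministic algorithms that do not repeat their evaluations, the $1/k^2$ bound holds in polylogarithmic dimension, and it holds up to logarithms for the Radon transform. For exact-search descent methods with an angle condition on smooth functions, the hypothesis on repetitions is automatically met. A polynomially better guarantee for all penalties of the form (2) must therefore come from more memory, from recomputation, or from operations outside Table I.

## Appendix: Proofs of the Lower Bounds

Lemma 1 shows that a few tiny intervals constrain a polynomial as much as a whole interval does. Lemma 2 uses them to imitate a large quadratic problem in a small space, up to tiny discrepancies. The proof of Theorem 1 turns these discrepancies into exact gradients of a convex function, and Lemma 3 puts that function in the form (2).

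Let $G$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It is continuous, harmonic off $[-1,1]$, and satisfies $G(\cos\zeta)=|\operatorname{Im}\zeta|$. Its level sets are ellipses with semiaxes $\cosh G$ and $\sinh G$. Hence $G$ is nondecreasing along rays from the origin, $\ln|\zeta|\le G(\zeta)\le|\zeta|$, and $G(t)\le\ln(2t)$ for $t\ge1$.

We use the extended maximum principle [18, Th. 3.6.9] in the following form. Let a subharmonic function be bounded above on a plane domain whose boundary contains a segment. If its upper limit is at most $A$ at every finite boundary point, then it is at most $A$ throughout.

**Lemma 1.** *Let $n\ge3$, $0<\epsilon\le1/4$, $I=\lceil\log_2n\rceil$ and $q=\lceil48\ln n\,\ln(2/\epsilon)\rceil$. Let $\omega_1,\dots,\omega_J$, with $J=qI$, be the numbers*

$$(l-\tfrac12)\,2^{-i}/q,\qquad 1\le i\le I,\quad 1\le l\le q,$$

*and let $E=\bigcup_j[(1-\epsilon)\omega_j,(1+\epsilon)\omega_j]$. Every odd real polynomial $p$ of degree at most $n$ satisfies*

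$$|p'(0)|\le1200\,n\max_E|p|.$$

*Proof:* Normalize so that $\max_E|p|=1$. The function $u=\max(0,\ln|p|)$ is continuous and subharmonic, and it vanishes on $E\cup(-E)$. Put

$$A=\sup_{z\in\mathbb C}\frac{u(z)}{1+n|z|}<\infty,\qquad K=\frac{A}{8\ln n}.$$

We first show that

$$u(t)\le K(1+n|t|)\qquad\text{for real } |t|\le\tfrac14. \tag{12}$$

Take the largest $i\le I$ such that $r=2^{-i}\ge2|t|$. Either $r<4|t|$ or $r\le1/n$, so $1+nr\le4(1+n|t|)$. Put $h=r/q$ and

$$\Phi(z)=G\big(\cos(\pi z/h)/\epsilon\big).$$

This function is harmonic off the real set $\Gamma=\{z:\cos(\pi z/h)\in[-\epsilon,\epsilon]\}$. It satisfies $\Phi(z)\ge\pi|\operatorname{Im}z|/h$ everywhere, and $\Phi\le\ln(2/\epsilon)$ on the real axis. Each point of $\Gamma$ lies within $\epsilon h/2$ of an odd multiple of $h/2$, so $u=0$ on $\Gamma\cap[-r,r]$.

The disk $|z-t|\le r/2$ lies in $|z|\le r$, where $u\le V:=A(1+nr)$. For $z=x+\mathrm iy$, define

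$$v(z)=\frac{4V}{r^2}\Big[(x-t)^2-y^2+\frac{rh}{\pi}\Phi(z)\Big].$$

On the boundary of the disk, $rh\Phi/\pi\ge r|y|\ge2y^2$, so $v\ge V\ge u$. On the part of $\Gamma$ in the disk, $v\ge0=u$. Elsewhere in the disk $v$ is harmonic. By the maximum principle,

$$u(t)\le v(t)\le\frac{4V}{\pi q}\ln\frac2\epsilon\le\frac{A(1+n|t|)}{3\pi\ln n},$$

which proves (12).

Now let $w(z)=u(z)-nG(4z)$. It is bounded above and subharmonic off $[-\frac14,\frac14]$, so (12) gives $w\le K(1+n/4)$ everywhere. With $\tau=1/\ln n\in(0,1)$, this bound and (12) give

$$w(t)\le K(1+n|t|^{1-\tau})\qquad\text{for all real } t.$$

In the upper half-plane, the function $\operatorname{Re}(-\mathrm iz)^{1-\tau}/\sin(\pi\tau/2)$ is harmonic, lies between $0$ and $|z|^{1-\tau}/\tau$, and has boundary values $|t|^{1-\tau}$. Also, $n|z|^{1-\tau}=e\,(n|z|)^{1-\tau}\le e(1+n|z|)$. The maximum principle, together with symmetry about the real axis, therefore gives

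$$w(z)\le K(1+e\ln n)(1+n|z|)\le\tfrac12A(1+n|z|).$$

Thus $u(z)\le4n|z|+\frac12A(1+n|z|)$. It follows that $A\le8$, and then that $u(z)\le4+8n|z|$. Cauchy's estimate on the circle $|z|=1/(8n)$ gives $|p'(0)|\le8e^5n<1200n$. □

From now on $n=2k+3$, so that $\kappa=1/(1200n)$.

**Lemma 2.** *Let $0<\epsilon\le\kappa/4$, let $J$ be as in Lemma 1, and put $d=4mJ$. On $Y=\mathbb R^d\times\mathbb R^d$, let $P(u,v)=(u,0)$. There are an orthogonal projector $Q$, vectors $b\neq0$ and $f^\dagger$ with*

$$Pf^\dagger=b,\qquad Qf^\dagger=f^\dagger,\qquad\|f^\dagger\|^2\le2,$$

*and a strategy for the following game.*

*A player holds a subspace $S\ni b$, initially $\mathbb Rb$, whose dimension never exceeds $m$. Before each move, the strategy announces a linear map $\hat Q:S\to Y$. The player then shrinks $S$, or adds $Pw$ to it, or adds $c_1w+c_2\hat Qw$ to it, where $w\in S$ and $c_1,c_2\in\mathbb R$. The last move is used at most $k$ times. The strategy ensures that, at all times and for all $f,f'\in S$,*

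$$\|\hat Qf-Qf\|\le\epsilon\|f\|,\qquad\langle\hat Qf,f'\rangle=\langle f,\hat Qf'\rangle, \tag{14}$$

$$\|Pf-b\|+\|f-Qf\|\ge\kappa/4. \tag{15}$$

*Proof:* *Weights.* We use the standard duality between polynomial inequalities and hard spectra (compare [8]). By Lemma 1 and the separation theorem, the functional $p\mapsto\kappa p'(0)$ on odd polynomials of degree at most $n$ is a convex combination of finitely many functionals $p\mapsto\pm p(\tilde\omega_i)$, with $\tilde\omega_i\in E$. Write the weights as $x_i^2$, so that $\sum_ix_i^2=1$. By the Cauchy–Schwarz inequality,

$$\sum_ix_i^2\,p(\tilde\omega_i)^2\ge\kappa^2p'(0)^2. \tag{16}$$

Assign each index $i$ to one $j=j(i)$ with $|\tilde\omega_i-\omega_j|\le\epsilon\omega_j$. Let $N_j$ be the number of indices assigned to $j$.

*Two spaces.* Write $\bar\omega=\sqrt{1-\omega^2}$, and let $\Pi(\omega)$ be the projector of $\mathbb R^2$ onto the vector $(\omega,\bar\omega)$. On $[0,\frac34]$, which contains $E$, we have $\|\Pi(\omega)-\Pi(\omega')\|\le2|\omega-\omega'|$.

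Split $Y$ into $J$ blocks $\mathbb R^{4m}\times\mathbb R^{4m}$. In block $j$, let $Q$ act as $\Pi(\omega_j)$ on each pair of corresponding coordinates, and let $\Omega$ be multiplication by $\omega_j$.

The auxiliary space $\tilde Y$ has blocks $\mathbb R^{N_j}\times\mathbb R^{N_j}$, with one pair of coordinates for each index $i$. On pair $i$, let $\tilde P$ keep the first coordinate, let $\tilde Q$ act as $\Pi(\tilde\omega_i)$, and let $\tilde Q_0$ act as $\Pi(\omega_{j(i)})$. Let $\tilde b$ have pairs $(\tilde\omega_ix_i,0)$.

*The strategy.* It maintains a subspace $\tilde S\ni\tilde b$ of dimension at most $m$, initially $\mathbb R\tilde b$. Let $Z_j\subset\mathbb R^{N_j}$ be spanned by both halves of the $j$-th blocks of all vectors in $\tilde S+\tilde Q\tilde S$. Then $\dim Z_j\le4m$.

The strategy also maintains linear isometries $U_j:Z_j\to\mathbb R^{4m}$, chosen arbitrarily at the start. Applying $U_j$ to both halves of block $j$ defines an isometry $U$ from $\bigoplus_jZ_j\times Z_j$ into $Y$. Its domain contains $\tilde S+\tilde Q\tilde S$ and is invariant under $\tilde P$ and $\tilde Q_0$. Moreover,

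$$U\tilde P=PU,\qquad U\tilde Q_0=QU. \tag{17}$$

Define $b=U\tilde b$ using the initial isometries. The strategy keeps $S=U\tilde S$ and announces $\hat Q=U\tilde QU^{-1}$.

When the player shrinks $S$, the strategy shrinks $\tilde S$ accordingly and restricts each $U_j$. When the player adds a vector built from $w=U\tilde w$, that vector is the image under $U$ of $\tilde P\tilde w$ or of $c_1\tilde w+c_2\tilde Q\tilde w$. The strategy adds this preimage to $\tilde S$ and extends each $U_j$ isometrically to the new $Z_j$. The extension exists because the new $Z_j$ again has dimension at most $4m$.

*The vector $f^\dagger$.* If $b$ has blocks $(b_j,0)$, let $f^\dagger$ have blocks $(b_j,\bar\omega_jb_j/\omega_j)$. Then $Pf^\dagger=b$, $Qf^\dagger=f^\dagger$, and

$$\|f^\dagger\|^2=\sum_ix_i^2\,\tilde\omega_i^2/\omega_{j(i)}^2\le(1+\epsilon)^2\le2.$$

*Proof of (14).* Symmetry is inherited from $\tilde Q$. For $f=U\tilde f\in S$, (17) gives

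$$\|\hat Qf-Qf\|=\|(\tilde Q-\tilde Q_0)\tilde f\|\le2\epsilon\|\Omega f\|\le\epsilon\|f\|. \tag{18}$$

*Proof of (15).* Every $\tilde f\in\tilde S$ has pairs

$$x_i\Big(\tilde\omega_i\,r_1(\tilde\omega_i^2),\ \sqrt{1-\tilde\omega_i^2}\;r_2(\tilde\omega_i^2)\Big),$$

where $r_1,r_2$ are polynomials of degree at most $k$ and $r_2(0)=0$. Indeed, $\tilde b$ corresponds to $(1,0)$. The map $\tilde P$ sends $(r_1,r_2)$ to $(r_1,0)$. The map $\tilde Q$ sends it to $(r,r)$, where $r(t)=t\,r_1(t)+(1-t)r_2(t)$. This raises the degree by at most one, and $r(0)=0$.

Apply (16) to $p(\omega)=\omega(1-r(\omega^2))$, which has degree at most $2k+3$ and $p'(0)=1$. We obtain $\|\tilde P\tilde Q\tilde f-\tilde b\|\ge\kappa$, and hence

$$\|Pf-b\|+\|f-\hat Qf\|=\|\tilde P\tilde f-\tilde b\|+\|\tilde f-\tilde Q\tilde f\|\ge\kappa.$$

Let $R$ be the left side of (15). Since $\|\Omega Qf\|=\|PQf\|$ and $\|b\|\le1$,

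$$\|\Omega f\|\le\|PQf\|+\|f-Qf\|\le1+2R.$$

By (18), $\kappa\le R+2\epsilon(1+2R)\le2R+\kappa/2$. This is (15). □

**Lemma 3.** *Take at most $T'$ points of $\mathbb R^N$, where $N\ge3$, and put $K=N^2T'^2$. Let $\phi$ have a $\xi$-Lipschitz gradient, with $10K^3\xi<1$. Then there is a function $\|Lx-c\|_1$ that is differentiable at these points, has the same gradients there as $\frac12\|x\|^2+\phi(x)$, and has the same values there up to one additive constant.*

*Proof:* A coordinate of a uniformly random unit vector has density at most $\sqrt{N/(2\pi)}$. So it has absolute value below $1/K$ with probability at most $\sqrt N/K$. By a union bound over coordinates and pairs of points, there is an orthonormal basis in which any two of the points satisfy

$$|x_i-x_i'|\ge\|x-x'\|/K\qquad\text{in every coordinate } i.$$

For $i\ge2$, choose $\phi_i:\mathbb R\to\mathbb R$ whose derivative is the piecewise linear interpolant of the data $(x_i,\partial_i\phi(x))$, extended by constants. This derivative is $K\xi$-Lipschitz. The function

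$$\chi(x)=\phi(x)-\sum_{i\ge2}\phi_i(x_i)$$

has a $(K+1)\xi$-Lipschitz gradient. At the given points, that gradient is parallel to the first axis.

Let $\phi_1$ be the piecewise cubic Hermite interpolant of the data $(x_1,\chi(x),\partial_1\chi(x))$, extended linearly. For consecutive nodes $x_1$ and $x_1'=x_1+h$,

$$|\chi(x')-\chi(x)-h\,\partial_1\chi(x)|\le K^3\xi h^2,\qquad|\partial_1\chi(x')-\partial_1\chi(x)|\le K\xi h.$$

The formula for the Hermite cubic then gives $|\phi_1''|\le6K^3\xi+4K\xi<1$ between the nodes.

Each function $\frac12t^2+\phi_i(t)$ is therefore strictly convex and continuously differentiable. Their sum over the coordinates has the required values and gradients. Replace each by the maximum of its tangents at the nodes. By strict convexity, the result is differentiable at the nodes, with unchanged values and slopes.

A convex piecewise linear function of $t$ is a nonnegative combination of terms $|t-t_l|$, plus an affine function. On the range of the nodes, the affine function is a constant plus one more such term, with its kink outside that range. Summing over the coordinates gives the stated form. □

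*Proof of Theorem 1:*

*Step 1: Parameters.* After rescaling, assume $a=1$. Fix a smooth radial function $\chi$, equal to 1 near the origin and supported in the unit ball. Define the bump

$$\phi_{f,r,e}(x)=\chi\big((x-f)/r\big)\,\langle e,x-f\rangle.$$

It has gradient $e$ at $f$ and vanishes outside the ball of radius $r$ about $f$. Its Hessian has norm at most $C_1\|e\|/r$, where $C_1\ge1$ does not depend on the dimension.

Put $X=mT/\sigma$ and $\epsilon=X^{-\ell}$. Let $d=4mJ$ as in Lemma 2, and put

$$\delta=\frac{32C_1k\epsilon}{\nu\sigma},\qquad K=(2d)^2(T+2)^2.$$

The quantities $k$, $T$, $1/\nu$, $1/\sigma$ and $d/\ell$ are bounded by a fixed power of $X\ge4$. A sufficiently large absolute constant $\ell$ therefore gives

$$\epsilon\le\nu/2,\qquad\delta\le\sigma\nu/16,\qquad10K^3\delta<\nu. \tag{19}$$

This choice satisfies (8).

Identify the two factors of $Y$ with $d$-dimensional subspaces of the eigenspaces for $1$ and $a_0$. Set $g=Hb$. Then $H^Tg=b$, and on $Y$,

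$$H^TH=P+a_0(I-P),\qquad\psi(f)=\tfrac12\|Pf-b\|^2+\tfrac12a_0\|f-Pf\|^2.$$

All penalties below depend only on the projection onto $Y$, so the algorithm stays in $Y$. A minimizer over $Y$ is a global minimizer. Put

$$B=(1+\nu)I-Q,\qquad\rho_0(f)=\tfrac12\langle f,Bf\rangle=\tfrac12\|f-Qf\|^2+\tfrac12\nu\|f\|^2.$$

*Step 2: Proposed answers.* We run the algorithm against the strategy of Lemma 2. Discards and products are moves of the game. For each active evaluation we propose a point $f$ and a gradient $s$, as follows.

For a search with gradient, let $\hat B=(1+\nu)I-\hat Q$ on $S$. By (14) and (19), the function $\psi(f)+\frac12\langle f,\hat Bf\rangle$ is strictly convex on $S$. Let $f$ be its minimizer on $\mathcal A$, and let $s=\hat Bf$. By the symmetry in (14),

$$\nabla\psi(f)+s\perp\mathcal A-\mathcal A. \tag{20}$$

For a proximal step, note that $(I+\beta B)^{-1}=c_1I+c_2Q$, where

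$$c_1=\frac1{1+\beta+\beta\nu},\qquad c_2=\frac{\beta c_1}{1+\beta\nu}.$$

Let $f=c_1w+c_2\hat Qw$, and define $s$ by

$$f+\beta s=w. \tag{21}$$

In both cases, the image added to $S$ is a move of the third kind in the game. We claim that, in both cases,

$$\|s-Bf\|\le4\epsilon\|f\|/\nu. \tag{22}$$

For a search this follows from (14). For a proximal step,

$$\beta(s-Bf)=-c_2(I+\beta B)(\hat Q-Q)w,$$

so $\|s-Bf\|\le\epsilon\|w\|/(1+\beta\nu)$. Since $c_2\le c_1/\nu$, we also have $\|f\|\ge(c_1-c_2\epsilon)\|w\|\ge c_1\|w\|/2$. These two inequalities give (22).

*Step 3: A smooth penalty.* Start with $\rho=\rho_0$. Searches without gradient, and all function values, are answered exactly for the current $\rho$. At an active evaluation, call the proposal *stale* if

$$\|f-f'\|<\tfrac12\sigma\|f\|$$

for an earlier evaluated point $f'$. At the first stale proposal, the construction stops.

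If the proposal is not stale and $f\neq0$, add to $\rho$ the bump with center $f$, radius $\sigma\|f\|/8$ and $e=s-Bf$. Then return the proposed answer. If $f=0$, then $s=0$ by (22), and we return the proposal without adding a bump.

The new bump vanishes near the origin and near every earlier evaluated point. Conversely, a proposal that is not stale satisfies $\|f-f'\|\ge\sigma\|f'\|/3$, so $f$ lies outside the supports of the earlier bumps. Thus $\nabla\rho(f)=s$, and all earlier values and gradients are unchanged.

There are at most $k$ bumps. By (22), at every stage,

$$\|\nabla^2(\rho-\rho_0)\|\le\delta, \tag{23}$$

and $\rho-\rho_0$ vanishes near the origin. By (19), the Hessian of $\rho$ lies between $\frac12\nu I$ and $2I$, and $|\rho-\rho_0|\le\frac12\rho_0$.

By strong convexity, the first-order conditions determine the answers to searches and proximal steps uniquely. For the active evaluations, these conditions are (20) and (21). Hence the run of the algorithm on the final $\rho$ is the run that we constructed, up to the stopping time.

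Suppose that the construction stops at a stale proposal $(f,s)$. Let $\hat f$ be the true evaluated point for the final $\rho$. The pair $(\hat f,\nabla\rho(\hat f))$ also satisfies (20) or (21). Subtracting gives

$$\langle s-\nabla\rho(\hat f),f-\hat f\rangle\le0.$$

By (22) and (23), $\|\nabla\rho(f)-s\|\le2\delta\|f\|$. Therefore

$$\tfrac12\nu\|f-\hat f\|^2\le\langle\nabla\rho(f)-s,\,f-\hat f\rangle\le2\delta\|f\|\,\|f-\hat f\|.$$

By (19), $\|f-\hat f\|\le\sigma\|f\|/4$. It follows that

$$\|\hat f-f'\|<\tfrac34\sigma\|f\|\le\sigma\|\hat f\|,$$

so the true evaluation is a $\sigma$-repetition. Consequently, every point evaluated before the first repetition belongs to a subspace $S$ of the game.

*Step 4: The error.* For any $f$ in such a subspace, (15) gives

$$\Psi(f)\ge\tfrac14\big(\|Pf-b\|^2+\|f-Qf\|^2\big)\ge\kappa^2/128=4\nu.$$

On the other hand, since $a_0\le\nu$ and $\|f^\dagger\|^2\le2$,

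$$\Psi(f^\dagger)\le\tfrac32\big(\psi(f^\dagger)+\rho_0(f^\dagger)\big)\le3\nu.$$

This proves (9). The minimizer $f^*\in Y$ satisfies $\frac14\nu\|f^*\|^2\le\Psi(f^*)\le3\nu$, so $\|f^*\|\le4$. The smooth case is complete.

*Step 5: The ℓ₁ penalty.* Collect the origin, $f^*$, and the points evaluated in the run on the smooth $\rho$. There are at most $T+2$ of them. In the variable $x=B^{1/2}f$, we have $\rho=\frac12\|x\|^2+\phi(x)$, where $\phi$ has a $(\delta/\nu)$-Lipschitz gradient. By (19), Lemma 3 applies.

It gives a penalty (2), with $\lambda$ absorbed into $L$ and $c$, that has the same gradients and value differences at all these points. Every answer in the run satisfies the optimality condition for the new convex problem, so the run is also a run on that problem. The point $f^*$ is still a minimizer, and the errors of the evaluated points are unchanged. □

*Proof of Theorem 2:* Take $H=[\,I\ \ 0\,]$ on $\mathbb R^{2d}$, and let $F=\Psi$. The descent method is an $(m+3)$-memory algorithm: it needs room for $H^Tg$ and for the two terms of each new gradient. Computing $x_0,\dots,x_k$ and their gradients takes $k+1$ active evaluations and no other evaluations.

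Apply the smooth case of Theorem 1 with $k+1$ in place of both $k$ and $T$, and with $\sigma=\gamma^2\nu^2$, where $\nu$ is now given by (7) at $k+1$. The Hessian of $F$ lies between $\frac12\nu I$ and $3I$. It remains to exclude repetitions.

Suppose that the first repetition occurs at $x_j$, with earlier point $x_i$. By (9) and strong convexity, $\|\nabla F(x_i)\|\ge\nu$. By (10), the exact search, monotonicity and convexity,

$$\tfrac16\gamma^2\|\nabla F(x_i)\|^2\le F(x_i)-F(x_j)\le\|\nabla F(x_i)\|\,\|x_i-x_j\|.$$

Thus $\|x_i-x_j\|\ge\gamma^2\nu/6$. Also,

$$\tfrac14\nu\|x_j-x^*\|^2\le F(0)-F(x^*)\le24,$$

so $\|x_j\|\le14/\sqrt\nu$. Hence

$$\|x_i-x_j\|\ge\frac{\gamma^2\nu^{3/2}}{84}\|x_j\|\ge\sigma\|x_j\|,$$

a contradiction. So (9) holds at $x_k$. □

*Proof of Theorem 3:* For each fixed sequence of factors, the dithered algorithm is deterministic. Carry out the construction in the proof of Theorem 1 with $\sigma'=\sigma/(3M)$ in place of $\sigma$. This changes only the constant in (8).

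The proposed point at the $i$-th active evaluation has the form $\theta_if_1$. Both $f_1$ and the earlier evaluated points depend only on $\theta_1,\dots,\theta_{i-1}$. If the proposal is stale because of an earlier point $f'$, then $f_1\neq0$ and

$$\Big|\theta_i-\frac{\|f'\|}{\|f_1\|}\Big|<\sigma'.$$

At most one element of $\Theta$ satisfies this inequality, because the spacing of $\Theta$ exceeds $2\sigma'$. The construction therefore stops for at most a fraction $kT/M\le\sigma$ of the sequences. For every other sequence, all evaluated points belong to subspaces of the game, and Steps 4 and 5 apply to the whole run. □

## References

[1] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[2] A. Beck and M. Teboulle, "Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems," *IEEE Trans. Image Process.*, vol. 18, no. 11, pp. 2419–2434, 2009.

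[3] M. Yamagishi and I. Yamada, "Over-relaxation of the fast iterative shrinkage-thresholding algorithm with variable stepsize," *Inverse Problems*, vol. 27, no. 10, 105008, 2011.

[4] M. V. W. Zibetti, E. S. Helou, and D. R. Pipa, "Accelerating overrelaxed and monotone fast iterative shrinkage-thresholding algorithms with line search for sparse reconstructions," *IEEE Trans. Image Process.*, 2017, doi:10.1109/TIP.2017.2699483.

[5] Y. Li and S. Osher, "A new median formula with applications to PDE based denoising," *Commun. Math. Sci.*, vol. 7, no. 3, pp. 741–753, 2009.

[6] M. V. W. Zibetti, D. R. Pipa, and A. R. De Pierro, "Fast and exact unidimensional L2–L1 optimization as an accelerator for iterative reconstruction algorithms," *Digit. Signal Process.*, vol. 48, pp. 178–187, 2016.

[7] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, no. 2, pp. 153–175, 1992.

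[9] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *Proc. Int. Conf. Mach. Learn.*, 2016.

[10] I. Kuruzov, I. Dorofeev, and A. Gasnikov, "Forgetting matters: When subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727, 2026.

[11] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. Conf. Learn. Theory*, 2022.

[12] M. Menart, A. Nikolov, and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827, 2026.

[13] J. Yu and M. Blanchard, "Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems," arXiv:2611.29320, 2026.

[14] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences," *Linear Algebra Appl.*, vol. 113, pp. 7–63, 1989.

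[15] C. Musco, C. Musco, and A. Sidford, "Stability of the Lanczos method for matrix function approximation," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2018; arXiv:1708.07788.

[16] G. Narkiss and M. Zibulevsky, "Sequential subspace optimization method for large-scale unconstrained problems," Technion, CCIT Rep. 559, 2005.

[17] F. Natterer, *The Mathematics of Computerized Tomography*. Wiley, 1986.

[18] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
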